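# Finite termination of proximal gradient methods with non-resonant step-sizes for linear-quadratic elliptic control problems with integer-valued controls

Claude

*Autonomous unpublished manuscript*

**Abstract** We study proximal gradient methods in $L^2(\Omega)$ for tracking-type problems with non-convex control cost. The model case is distributed control of the Poisson equation in dimension at most three. For integer-valued controls, we prove that the method reaches a fixed point after finitely many iterations, although the measure space is non-atomic. This holds for all desired states and all bounded initial guesses, for monotone and non-monotone linesearch, and for spectral step-sizes, provided the step-size parameters avoid a countable set. The number of iterations until a step is shorter than $\epsilon$ is bounded by a polynomial in $|\log\epsilon|$, uniformly for sufficiently accurate discretizations. The degree of this polynomial is of optimal order in an abstract class of problems. For the $L^0$-cost and constant step-sizes below the inverse Lipschitz constant, we prove R-linear convergence. The same holds for the $L^p$-cost, $p\in(0,1)$, if in addition the step-size is not too small. No assumption on the level sets of the adjoint state is needed.

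## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be open and bounded, and let $\alpha>0$. We consider the minimization of

$$\phi(x):=f(x)+g(x),\qquad g(x):=\int_\Omega h(x(\omega))+\frac\alpha2|x(\omega)|^2\,d\omega \tag{1}$$

over $X:=L^2(\Omega)$. Here, $h$ is the indicator function $I_{\mathbb Z}$ of the integers, or $h(u)=|u|^p$ with $p\in[0,1)$, where $|0|^0:=0$. The model for the smooth part is

$$f(x)=\frac12\|y-y_d\|_{L^2(\Omega)}^2,\qquad -\Delta y=x,\quad y\in H_0^1(\Omega), \tag{2}$$

on a Lipschitz domain with $d\le3$. The proximal gradient method takes as next iterate $x_{k+1}$ a solution of

$$\min_{x\in X}\ \langle\nabla f(x_k),x-x_k\rangle+\frac1{2\gamma}\|x-x_k\|_X^2+g(x), \tag{3}$$

where $\gamma=\gamma_k$ is found by a possibly non-monotone linesearch.

In finite dimensions, the analysis of this method rests on a counting argument. Every change of an integer variable, or of the support, decreases the merit function by a fixed amount. Hence the method stops after finitely many steps for $h=I_{\mathbb Z}$, and it eventually becomes a gradient method on a fixed subspace for the $\ell^0$-cost [2, 10]. The same argument bounds the transients of threshold networks [5]. As Wachsmuth [14] points out, it is not available in $L^2(\Omega)$, where changes can take place on arbitrarily small sets.

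The function space results of Wachsmuth [14], Natemeyer and Wachsmuth [11], and Kanzow and Wachsmuth [7] use instead that the measures of these sets are summable. For integer-valued controls, this gives convergence in $L^1(\Omega)$ [7, Lemma 10], without a rate. It bounds the number of steps longer than $\epsilon$ by $O(\epsilon^{-2})$, and the number of iterations on a mesh with $M$ cells by $O(M)$. In the experiments of [7], however, the spectral variants attain their best value within few iterations for $M=2\cdot10^6$. For related methods, fast convergence is known under a structural assumption, which bounds the measure of the set where the adjoint state is close to a switching value, see, e.g., [8].

We show that the finite-dimensional conclusions remain true in function space, for a different reason and without a structural assumption. For problem (2) and bounded initial guesses, our results are as follows.

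- Let $h=I_{\mathbb Z}$. All six combinations of merit function and trial step-size considered in [7] reach a fixed point after finitely many iterations, if the step-size parameters avoid a countable set of resonant values. A step of length at most $\epsilon$ occurs within $O(|\log\epsilon|^N)$ iterations for some $N$, uniformly for bounded data (Theorem 2).
- On fine quasi-uniform meshes of a convex domain, these methods stop after $O((\log M)^N)$ iterations. For suitable step-sizes that decrease to a positive limit, the number of iterations is bounded independently of the mesh (Corollary 1).
- For the $L^0$-cost and a constant step-size below the inverse Lipschitz constant of $\nabla f$, the iterates and their supports converge R-linearly. This extends to the $L^p$-cost if $(2-p)\alpha\gamma>p$ (Theorem 6).

The exponent is $N=2\kappa^2$, where $\kappa$ is a condition number. For general control-to-state operators, its order cannot be improved (Theorem 4). Finite termination also holds for non-convex $f$ under a second-order condition (Theorem 5), and it can fail without one. Let us emphasize that $\kappa$ may be large, so the bounds describe asymptotic growth and do not predict iteration counts. In addition, the fixed points need not be minimizers.

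The main observation is that a point of $\Omega$ changes its value at the first time that the adjoint state passes a threshold. For quadratic $f$, the increment of the state then makes a non-acute angle with the displacement from every earlier state in the same phase of the iteration. On the other hand, all these increments lie in a pointed cone. We prove that no infinite summable sequence has both properties. A similar pair of properties drives Novikoff's proof for the perceptron [12]. There, the steps have a fixed scale, whereas the difficulty here is that they can be arbitrarily short.

## 2 The proximal gradient method with non-monotone linesearch in $L^2(\Omega)$

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $\langle u,v\rangle:=\int_\Omega uv\,d\omega$. Pointwise statements are meant almost everywhere.

**Assumption 1** The function $f:X\to[0,\infty)$ is Fréchet differentiable, and $\nabla f$ takes values in $L^\infty(\Omega)$. For every bounded subset of $X$ there is $b>0$ such that
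$$\|\nabla f(x)-\nabla f(x')\|_\infty\le b\|x-x'\|_1$$
for all $x,x'$ in this set.

Most of our results concern the following special case.

**Assumption 2** We have $f(x)=\frac12\|Sx-y_d\|_Y^2$, where $Y$ is a real Hilbert space, $y_d\in Y$, and $S\in\mathcal L(L^1(\Omega),Y)$.

The symbol $\|S\|$ always denotes the norm in $\mathcal L(L^1(\Omega),Y)$. Assumption 2 implies Assumption 1 with any $b>\|S\|^2$. We set $L_f:=\|S\|_{\mathcal L(X,Y)}^2$.

**Assumption 3** The adjoint $S^*$ is compact from $Y$ to $C_0(\Omega)$, and its range is dense in $C_0(\Omega)$.

We verify Assumptions 2 and 3 for problem (2) in Section 5. The next notion is taken from [7].

**Definition 1** A point $\bar x\in\operatorname{dom}g$ is $\gamma$-stationary if it solves (3) with $x_k=\bar x$.

We study the method of [3, 7], which we stop only at a fixed point.

**Algorithm 1** Non-monotone proximal gradient method

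1. Choose $\tau,\sigma\in(0,1)$, $0<\gamma_{\min}<\gamma_{\max}$, and $x_0\in\operatorname{dom}g\cap L^\infty(\Omega)$. Set $\Phi_0:=\phi(x_0)$ and $k:=0$.
2. Choose $\gamma_{k,0}\in[\gamma_{\min},\gamma_{\max}]$.
3. For $i=0,1,\dots$, compute a solution $x_{k,i}$ of (3) with $\gamma=\gamma_{k,i}:=\gamma_{k,0}\tau^i$, until
$$\phi(x_{k,i})\le\Phi_k-\frac{\sigma}{2\gamma_{k,i}}\|x_{k,i}-x_k\|_2^2 .$$
4. Set $x_{k+1}:=x_{k,i}$, $\gamma_k:=\gamma_{k,i}$, and $s_k:=x_{k+1}-x_k$. If $s_k=0$, stop.
5. Compute $\Phi_{k+1}$, increase $k$ by one, and go to step 2.

Problem (3) is solved pointwise, and any measurable selection of minimizers is allowed. The merit function is either the weighted one of [15] or the max-based one of [6], that is,

$$\Phi_{k+1}:=(1-\vartheta)\Phi_k+\vartheta\phi(x_{k+1})\qquad\text{or}\qquad\Phi_k:=\max_{0\le i\le\min(k,m)}\phi(x_{k-i}),$$

with $\vartheta\in(0,1]$ and $m\in\mathbb N$. The choice $\vartheta=1$ gives the monotone method. For $k\ge1$, we consider the trial step-sizes

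$$\gamma_{k,0}:=\gamma_{0,0}, \tag{4a}$$

$$\gamma_{k,0}:=\operatorname{proj}_{[\gamma_{\min},\gamma_{\max}]}(\gamma_{k-1}/\tau), \tag{4b}$$

$$\gamma_{k,0}:=\operatorname{proj}_{[\gamma_{\min},\gamma_{\max}]}\left(\frac{\|s_{k-1}\|_2^2}{\langle\nabla f(x_k)-\nabla f(x_{k-1}),s_{k-1}\rangle}\right). \tag{4c}$$

In the spectral rule (4c), which goes back to [1], we take $\gamma_{\max}$ if the denominator is not positive.

Let $K_\epsilon$ be the first index with $\|s_k\|_2\le\epsilon$. We set $K:=K_0\in\mathbb N_0\cup\{\infty\}$. If $K$ is finite, then $x_K$ is $\gamma_K$-stationary.

**Lemma 1** *Let Assumption 1 be satisfied. Then the iterates and trial points lie in a ball of $X$. Let $b$ be the associated constant. Step 3 is finite, and there are $\underline\gamma,\Lambda>0$ such that*
$$\phi(x_k)\le\phi(x_0),\qquad\gamma_k\ge\underline\gamma,\qquad\sum_k\|s_k\|_2^2\le\Lambda .$$
*The numbers $\underline\gamma,\Lambda$ depend only on the parameters of the algorithm and on upper bounds for $b|\Omega|$ and $\phi(x_0)$.*

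*Proof* By induction, $\phi(x_k)\le\Phi_k\le\Phi_{k-1}$. Hence $\frac\alpha2\|x_k\|_2^2\le\phi(x_0)$. Comparing $x_{k,i}$ with $x_k$ in (3) and using $g\ge0$ shows that the trial points are bounded. The same comparison and Assumption 1 give

$$\phi(x_{k,i})\le\phi(x_k)+\tfrac12\big(b|\Omega|-\gamma_{k,i}^{-1}\big)\|x_{k,i}-x_k\|_2^2 . \tag{5}$$

Thus every $\gamma_{k,i}\le(1-\sigma)/(b|\Omega|)$ is accepted, which yields $\underline\gamma$.

Set $c:=\sigma/(2\gamma_{\max})$. For the weighted merit function, we sum the inequalities $\vartheta c\|s_k\|_2^2\le\Phi_k-\Phi_{k+1}$.

For the max-based one, we extend the iterates constantly if $K<\infty$. Fix $k$ and set $u_j:=\Phi_k-\phi(x_j)$. For $j\ge k$ we have $c\|s_j\|_2^2\le u_{j+1}$. By (5), it follows that $u_j\le Qu_{j+1}$ with $Q:=1+b|\Omega|/(2c)$. Since $\Phi_{k+m+1}=\phi(x_j)$ for some $j\in\{k+1,\dots,k+m+1\}$, we obtain
$$c\|s_k\|_2^2\le u_{k+1}\le Q^m(\Phi_k-\Phi_{k+m+1}).$$
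Summation over $k$ proves the claim. □

*Remark 1* For the weighted merit function, Lemma 1 is known from [3, 7]. For the max-based one, summability was doubted in [7, Remark 1], where $\nabla f$ is only locally Lipschitz continuous. Inequality (5) is also used to control this merit function in [9, Lemma 3.9 and Remark 3.10].

*Remark 2* At an accepted step, the residual in the termination criterion of [3, 7] is at most $(b|\Omega|+\underline\gamma^{-1})\|s_k\|_2$. Hence our bounds on $K_\epsilon$ carry over to that criterion.

## 3 Integer-valued controls

In this section, $h=I_{\mathbb Z}$, and Assumption 1 is in force. We call $\gamma>0$ *resonant* if $1/(\alpha\gamma)$ is an integer.

**Assumption 4** The trial step-sizes are given by one of the rules (4a)–(4c). None of the numbers $\gamma\tau^i$, $i\in\mathbb Z$, is resonant, where

- $\gamma=\gamma_{0,0}$ for (4a),
- $\gamma\in\{\gamma_{0,0},\gamma_{\min},\gamma_{\max}\}$ for (4b),
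- $\gamma=\gamma_{\max}$ for (4c).

We denote by $\Gamma$ the finite set of those numbers $\gamma\tau^i$ that lie in $[\underline\gamma,\gamma_{\max}]$.

For given $\alpha$ and $\tau$, the assumption excludes countably many values of each step-size parameter. It holds for (4c) with the values $\alpha=10^{-3}$, $\tau=1/2$, $\gamma_{\max}=10^{12}$ of [7], since $2^i\cdot10^{-9}$ is never an integer.

### 3.1 Pointwise structure of the iteration

Let us define
$$r(\gamma):=\frac12+\frac1{2\alpha\gamma},\qquad r_k:=r(\gamma_k),\qquad t_k:=-\frac1\alpha\nabla f(x_k),$$
$$e_k:=t_k-x_k,\qquad\rho_k:=\|e_k\|_\infty,\qquad a_k:=\|s_k\|_1 .$$
Note that $\gamma$ is resonant if and only if $2r(\gamma)\in\mathbb Z$. Since $s_k$ is integer-valued, we have $a_k\le\|s_k\|_2^2$, and so $\sum_ka_k\le\Lambda$. In addition, $\|t_{k+1}-t_k\|_\infty\le\frac b\alpha a_k$.

Completing the square in (3) shows that $s_k(\omega)$ is an integer nearest to $e_k(\omega)/(2r_k)$. In particular,

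$$s_k=0\ \Rightarrow\ |e_k|\le r_k,\qquad\qquad s_k\ne0\ \Rightarrow\ \operatorname{sign}(s_k)\,e_k\ge r_k . \tag{6}$$

Where $s_k\ge1$, we have $s_k\le e_k+\frac12$ because $2r_k>1$. Hence $-\frac12\le e_k-s_k\le e_k-1$ there. Arguing symmetrically for $s_k\le-1$, we find $|e_k-s_k|\le\max(|e_k|-1,r_k)$ on all of $\Omega$. Therefore,

$$r_k\le\rho_k,\qquad\rho_{k+1}\le\max(\rho_k-1,r_k)+\frac b\alpha a_k\le\rho_k+\frac b\alpha a_k\qquad\text{for }k<K. \tag{7}$$

Set $\mu_k:=\min(1,\rho_k-r_k)+\frac b\alpha a_k$. Then (7) gives $0\le\mu_k\le\rho_k-\rho_{k+1}+\frac{2b}\alpha a_k$, so that

$$\sum_{k<K}\mu_k\le U:=\rho_0+\frac{2b\Lambda}\alpha . \tag{8}$$

**Definition 2** Let $\delta\in(0,\frac12)$. A finite or infinite set $I$ of consecutive indices $k<K$ is a *$\delta$-phase* if $\sum_{k\in I}\mu_k\le\delta$ and $(\gamma_k)_{k\in I}$ is non-increasing.

For $t\in L^\infty(\Omega)$, we introduce the sets
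$$\Omega^\pm(t,\gamma,\delta):=\{\omega:\ \operatorname{dist}(t(\omega),\mathbb Z\pm r(\gamma))\le2\delta\}.$$
They are disjoint if $4\delta<\operatorname{dist}(2r(\gamma),\mathbb Z)$.

**Lemma 2** *Let $I$ be a $\delta$-phase with first index $l$, and let the sets $\Omega^\pm:=\Omega^\pm(t_l,\gamma_l,\delta)$ be disjoint. Then the steps $s_j$, $j\in I$, take values in $\{-1,0,1\}$ and have pairwise disjoint supports. Moreover, $\{s_j=\pm1\}\subset\Omega^\pm$ and*

$$\langle\nabla f(x_j)-\nabla f(x_k),s_j\rangle\le0\qquad\text{for all }k<j\text{ in }I. \tag{9}$$

*Proof* For $j,k\in I$, Definition 2 and (7) imply
$$r_l\le r_j\le\rho_j\le r_l+\delta,\qquad\|t_j-t_k\|_\infty\le\delta .$$
Hence $|e_j|/(2r_j)<1$, and $|s_j|\le1$.

If $s_j(\omega)=\pm1$, then $\pm e_j(\omega)\in[r_l,r_l+\delta]$ by (6), which shows $\omega\in\Omega^\pm$. Thus all non-zero steps at $\omega$ have the same sign. Suppose there are two of them, with indices $k<j$. Then $|x_j-x_k|\ge1$ and $|e_j-e_k|\le\delta$ at $\omega$. This gives $|t_j-t_k|\ge1-\delta>\delta$, a contradiction.

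Now let $s_j(\omega)\ne0$ and $k<j$. Then $s_k(\omega)=0$ and $x_k(\omega)=x_j(\omega)$. By (6), we have at $\omega$
$$s_j(t_j-t_k)=s_je_j-s_je_k\ge r_j-r_k\ge0 .$$
Integration gives (9). □

**Lemma 3** *Let Assumption 4 be satisfied. There is $\delta_0\in(0,\frac12)$, depending only on $\alpha$, $\gamma_{\max}$, and $\Gamma$, with the following property. For $\delta\in(0,\delta_0]$, the set $\{k:k<K\}$ is a union of at most $(|\Gamma|+2)(1+U/\delta)$ sets. Each of them is a singleton, or a $\delta$-phase on which $\gamma_k$ is a constant element of $\Gamma$.*

*Proof* We first note that $\gamma_k\in\Gamma$ whenever $\mu_{k-1}\le1/(\alpha\gamma_{\max})$. For (4a) and (4b), all $\gamma_k$ belong to $\Gamma$. For (4c), the numerator is at least $a_{k-1}$ and the denominator is at most $ba_{k-1}^2$. Since $ba_{k-1}\le1/\gamma_{\max}$, it follows that $\gamma_{k,0}=\gamma_{\max}$.

Let $\delta_0<\frac12$ be smaller than $1/(\alpha\gamma_{\max})$ and smaller than all distances between distinct elements of $r(\Gamma)$. Starting from $k=0$, we cut off shortest intervals with $\sum\mu_k>\delta$ as long as this is possible. By (8), this gives at most $1+U/\delta$ intervals, including the remainder. From each of them we remove the first index, and the last index if there is one.

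What is left is an interval $I$ with $\sum_{k\in I}\mu_k\le\delta$ and $\gamma_k\in\Gamma$ for all $k\in I$. If $k,k+1\in I$, then $r_{k+1}\le\rho_{k+1}\le r_k+\delta$ by (7), and so $r_{k+1}\le r_k$. Thus $I$ splits into at most $|\Gamma|$ intervals with constant step-size. □

### 3.2 Sequences with non-acute steps

The next lemma is the core of the argument. It does not refer to the algorithm.

**Lemma 4** *Let $B$ be a symmetric bilinear form on $L^1(\Omega)$ with $|B[u,v]|\le\|u\|_1\|v\|_1$. Let $\kappa\ge1$ and $\eta:=1/(6\kappa^2)$. Let $I\subset\mathbb N_0$ be a non-empty set of consecutive indices, and let $s_j$, $j\in I$, be non-zero functions with disjoint supports and summable norms $a_j:=\|s_j\|_1$. Suppose that*

1. *$\|v\|_1^2\le\kappa^2B[v,v]$ for all finite non-negative combinations $v$ of the $s_j$,*
2. *$B[s_k+\dots+s_{j-1},s_j]\le\eta\,(a_k+\dots+a_{j-1})\,a_j$ for all $k<j$ in $I$.*

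*Then $I$ is finite, and*

$$|I|\le\Big(2+14\kappa^2\log\frac{\sum_{j\in I}a_j}{\min_{j\in I}a_j}\Big)^{2\kappa^2}. \tag{10}$$

*Proof* We write $s(k,l):=\sum_{k\le j<l}s_j$ and $a(k,l):=\sum_{k\le j<l}a_j=\|s(k,l)\|_1$. We say that indices $k_0<\dots<k_n$ with $k_0,k_n-1\in I$ form a *cascade of depth $n$* if
$$a(k_i,k_n)\le\eta\,a(k_{i-1},k_i)\qquad\text{for }1\le i<n .$$

*Step 1: Every cascade has depth $n\le2\kappa^2$.* Set $A_i:=a(k_{i-1},k_i)$ and $v_i:=s(k_{i-1},k_i)/A_i$. For $k_i\le j<k_n$, the second hypothesis and the boundedness of $B$ give
$$B[s(k_{i-1},k_i),s_j]=B[s(k_{i-1},j),s_j]-B[s(k_i,j),s_j]\le\eta(1+\eta)A_ia_j+\eta A_ia_j\le3\eta A_ia_j .$$
Hence $B[v_i,v_{i'}]\le3\eta$ for $i<i'$. As in Rankin's bound for spherical caps [13], we now test with the sum $v:=v_1+\dots+v_n$. We have $\|v\|_1=n$, and the first hypothesis yields
$$n^2\le\kappa^2B[v,v]\le\kappa^2(n+3\eta n^2)=\kappa^2n+\tfrac12n^2 .$$

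*Step 2: $I$ is finite.* Otherwise, summability allows us to choose successively $k_i>k_{i-1}$ with $\sum_{j\ge k_i}a_j\le\eta\,a_{k_{i-1}}$. This produces cascades of every depth, in contradiction to Step 1.

*Step 3: Proof of (10).* Let $\underline a:=\min_ja_j$ and $\overline a:=\sum_ja_j$. Since $\log(1+\eta)\ge1/(7\kappa^2)$, the interval $[\underline a,\overline a]$ is covered by at most
$$J:=1+7\kappa^2\log(\overline a/\underline a)$$
intervals of the form $[c,(1+\eta)c]$. We claim that any $T\ge(2J)^{n-1}$ consecutive indices $k_0,\dots,k_0+T-1$ of $I$ admit a cascade $k_0<\dots<k_n\le k_0+T$.

This is clear for $n=1$, so let $n\ge2$. The increasing numbers $a(k_0,k)$, $k_0<k\le k_0+T$, lie in $[\underline a,\overline a]$. At least $T/J$ of them lie in one of the covering intervals, say those with $k_1\le k\le l$. Then
$$a(k_1,l)\le\eta\,a(k_0,k_1),\qquad l-k_1\ge T/J-1\ge(2J)^{n-2}.$$
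By induction, there is a cascade $k_1<\dots<k_n\le l$ of depth $n-1$. Adding $k_0$ proves the claim.

Together with Step 1, we get $|I|<(2J)^{\lfloor2\kappa^2\rfloor}$. □

### 3.3 Finite termination and iteration bounds

Under Assumption 2, the first hypothesis of Lemma 4 will follow from the next property.

**Definition 3** The pair $(t,\gamma)$ is *$(\kappa,\delta)$-separated* by $S$ if there is $w\in Y$ with $\|S\|\,\|w\|_Y\le\kappa$ and
$$\pm S^*w\ge1\qquad\text{on }\Omega^\pm(t,\gamma,\delta).$$

This property is preserved when $\delta$ is decreased. It implies that the two sets are disjoint, but it does not restrict their measure.

**Theorem 1** *Let Assumptions 2 and 4 be satisfied, and let $\kappa\ge1$, $\delta>0$. Suppose that $(t_k,\gamma_k)$ is $(\kappa,\delta)$-separated by $S$ for all $k<K$ with $\gamma_k\in\Gamma$. Then $K<\infty$, and*
$$K_\epsilon\le C(1+|\log\epsilon|)^{2\kappa^2}\qquad\text{for all }\epsilon\in(0,1).$$
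*The constant $C$ depends only on $\kappa$, $\delta$, $\alpha$, $|\Omega|$, the parameters of the algorithm, and upper bounds for $\|S\|$, $\|y_d\|_Y$, and $\|x_0\|_\infty$.*

*Proof* We may assume $\delta\le\delta_0$. Let $I$ be one of the phases of Lemma 3, and let $w$ belong to its first index. Set $B[u,v]:=\langle Su,Sv\rangle_Y/\|S\|^2$. By Lemma 2, every finite non-negative combination $v$ of the steps in $I$ satisfies
$$\|v\|_1\le\langle S^*w,v\rangle\le\|w\|_Y\|Sv\|_Y\le\kappa\,B[v,v]^{1/2}.$$
Inequality (9) reads $B[x_j-x_k,s_j]\le0$. Hence Lemma 4 applies, and $I$ is finite. Since there are finitely many phases, $K<\infty$.

For $j\in I$ with $j<K_\epsilon$, we have $a_j=\|s_j\|_2^2>\epsilon^2$. By (10), the number of these indices is at most $(2+14\kappa^2|\log(\Lambda/\epsilon^2)|)^{2\kappa^2}$. It remains to sum over the sets of Lemma 3. □

For non-resonant step-sizes, separation is automatic under Assumption 3, and it is stable under perturbations of $S$.

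**Lemma 5** *Let $S$ satisfy Assumption 3. Let $\Gamma'\subset(0,\infty)$ be a compact set of non-resonant step-sizes, and let $R>0$. Then there are $\kappa\ge1$ and $\delta>0$ such that $(\tilde S^*z,\gamma)$ is $(\kappa,\delta)$-separated by $\tilde S$ whenever $\tilde S\in\mathcal L(L^1(\Omega),Y)$, $\|\tilde S-S\|\le\delta$, $\|z\|_Y\le R$, and $\gamma\in\Gamma'$.*

*Proof* The functions
$$\psi_\gamma(t):=\frac{3\sin(2\pi t)}{\sin(2\pi r(\gamma))},\qquad\gamma\in\Gamma',$$
have a common Lipschitz constant $\ell$. They vanish at zero and equal $\pm3$ on $\mathbb Z\pm r(\gamma)$.

The set of all $\psi_\gamma(S^*z)$ with $\gamma\in\Gamma'$ and $\|z\|_Y\le R$ is relatively compact in $C_0(\Omega)$. By density of the range, it is covered by finitely many balls of radius one with centers $S^*w_i$. Let $W:=\max_i\|w_i\|_Y$.

Given $z$ and $\gamma$, take $w_i$ with $\|S^*w_i-\psi_\gamma(S^*z)\|_\infty\le1$. On $\Omega^\pm(\tilde S^*z,\gamma,\delta)$, we obtain
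$$\pm\tilde S^*w_i\ge3-\ell(2+R)\delta-1-W\delta .$$
For small $\delta$, the right-hand side is at least one. We set $\kappa:=\max(1,(\|S\|+\delta)W)$. □

We can now state the main result. It includes the case $\tilde S=S$.

**Theorem 2** *Let $S$ satisfy Assumption 3, let Assumption 4 hold, and let $R>0$. Then there are $C,N,\delta>0$ with the following property. Let $f(x)=\frac12\|\tilde Sx-y_d\|_Y^2$, where*

$$\|\tilde S-S\|\le\delta,\qquad\|y_d\|_Y\le R,\qquad\|x_0\|_\infty\le R . \tag{11}$$

*Then Algorithm 1 stops after finitely many iterations at a $\gamma_K$-stationary point, and*
$$K_\epsilon\le C(1+|\log\epsilon|)^N\qquad\text{for all }\epsilon\in(0,1).$$

*Proof* For $\delta\le1$, the numbers $\|\tilde S\|$ and $\phi(x_0)$ are uniformly bounded under (11). Hence one set $\Gamma$ serves for all these problems. We have $t_k=\tilde S^*z$ with $z=(y_d-\tilde Sx_k)/\alpha$, and $\|z\|_Y\le\sqrt{2\phi(x_0)}/\alpha$. The claim follows from Lemma 5 and Theorem 1. □

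*Remark 3* The boundedness of $x_0$ cannot be dropped. Since $|s_k|\le|e_k|/(2r_k)+\frac12$ and $2r_k>1$, an unbounded iterate has an unbounded successor. By (6), fixed points are bounded.

A slow decrease of the step-sizes turns the logarithmic bound into a uniform one.

**Theorem 3** *Let $S$ satisfy Assumption 3, and let $R>0$. Let $[\gamma',\gamma'']\subset[\gamma_{\min},\gamma_{\max}]$ contain no resonant value, where $\gamma'<\gamma''$ and $\gamma''L_f<1-\sigma$. Choose*

$$\frac1{\gamma_{k,0}}:=\frac1{\gamma'}-\frac1{k+1}\Big(\frac1{\gamma'}-\frac1{\gamma''}\Big). \tag{12}$$

*Then there are $\bar K,\delta>0$ such that $K\le\bar K$ for all data satisfying (11).*

*Proof* Take $\kappa$ and $\delta<\frac12$ from Lemma 5 with $\Gamma'=[\gamma',\gamma'']$, as in the previous proof. If $\delta$ is small, then $\gamma''\|\tilde S\|^2_{\mathcal L(X,Y)}\le1-\sigma$, so every trial step is accepted. Hence $(\gamma_k)$ is decreasing. By (8), the set $\{k:k<K\}$ splits into a uniformly bounded number of singletons and $\delta$-phases.

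Let $1\le T<K$ be an integer. If $k<T$ belongs to a phase, then $\rho_k-1<r_k$, and (7) gives $r_{k+1}\le\rho_{k+1}\le r_k+\frac b\alpha a_k$. Thus
$$a_k\ge\frac\alpha b(r_{k+1}-r_k)\ge cT^{-2}$$
with a uniform $c>0$. Applying (10) as in the proof of Theorem 1 yields $T\le C(1+\log T)^{2\kappa^2}$. This bounds $T$, and hence $K$. □

### 3.4 Sharpness of the exponent

We now show that the exponent in Theorem 1 is optimal up to a constant factor. The operators constructed here have finite rank, and we make no claim about the best exponent for problem (2).

**Theorem 4** *Let Assumption 4 hold with rule (4a). For every $N\in\mathbb N$ there are $c,\delta,R>0$ with the following property. For all sufficiently small $\epsilon$, there are $S$ and $y_d$ with $\|S\|\le\sqrt3$ and $\|y_d\|_Y\le R$ such that the iterates starting from $x_0=0$ satisfy the hypotheses of Theorem 1 with $\kappa^2=192N$, and*
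$$K_\epsilon\ge c\,|\log\epsilon|^N .$$

*Proof* Let $n$ be the largest integer with $4^{-n}>\epsilon$. Let $\mathcal J$ be the set of integers $1\le j<2^n$ with at most $N$ ones in their binary expansion. Then $|\mathcal J|\ge\binom nN\ge c|\log\epsilon|^N$. Let $2^{\nu(j)}$ be the largest power of two dividing $j$, and set $m_j:=16^{-n}4^{\nu(j)}$.

For $k<j$ in $\mathcal J$, let $i=i(k,j)$ maximize $\nu$ on $\mathcal J\cap[k,j)$, and set $V:=\nu(i)$. The numbers $i\pm2^V$ are divisible by $2^{V+1}$ and have at most $N$ binary ones, so they do not lie in $[k,j)$. Hence
$$\{k,\dots,j-1\}\subset(i-2^V,i+2^V).$$
For each $\nu'\le V$, this open interval contains $2^{V-\nu'}$ integers $l$ with $\nu(l)=\nu'$. Therefore,

$$\sum_{l\in\mathcal J\cap[k,j)}m_l\le2m_{i(k,j)} . \tag{13}$$

The same count gives $\sum_{l\in\mathcal J}m_l\le4^{-n}$. Moreover, $i$ is obtained from $j-1$ by setting its last $V$ binary digits to zero. Since $i$ has at most $N$ ones, the set $\mathcal R_j:=\{i(k,j):k\in\mathcal J,\ k<j\}$ has at most $N$ elements.

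Let $\mathbf e_0$ and $\mathbf e_j,\mathbf e_j'$, $j\in\mathcal J$, be orthonormal in $Y:=\ell^2$. Define
$$v_j:=\frac1{8\sqrt N}\mathbf e_0+\mathbf e_j+\mathbf e_j'-\frac1{8N}\sum_{i\in\mathcal R_j}\mathbf e_i,\qquad y_j:=\sum_{l\in\mathcal J,\ l<j}m_lv_l,\qquad w:=8\sqrt N\,\mathbf e_0 .$$
Then $\|v_j\|_Y^2\le3$ and $\langle w,v_j\rangle_Y=1$. For $l<j$, we have $\langle v_l,v_j\rangle_Y\le\frac1{32N}$, and this improves to $\frac1{32N}-\frac1{8N}$ if $l\in\mathcal R_j$. With $\zeta:=16^{-n}/(32N)$, inequality (13) gives

$$\langle y_j-y_k,v_j\rangle_Y\le-\frac{m_{i(k,j)}}{16N}\le-2\zeta\qquad\text{for }k<j\text{ in }\mathcal J . \tag{14}$$

Let $r:=r(\gamma_{0,0})$ and $\delta:=\frac18\operatorname{dist}(2r,\mathbb Z)$, so that $0<\delta<\min(1,2r-1)$. For large $n$, we can choose disjoint sets $\Omega_j\subset\Omega$ with $|\Omega_j|=m_j$. We set
$$Sx:=\sum_{j\in\mathcal J}\Big(\int_{\Omega_j}x\,d\omega\Big)v_j,\qquad y_d:=\alpha r\,w+\sum_{j\in\mathcal J}\big(\langle y_j,v_j\rangle_Y+\zeta\big)\mathbf e_j' .$$
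Then $\|S\|\le\sqrt3$, and $\|y_d\|_Y\le8\alpha r\sqrt N+1$ for large $n$.

Let $k\in\mathcal J$, and let $x$ be the characteristic function of $\bigcup_{l<k}\Omega_l$. The function $t:=-\nabla f(x)/\alpha$ vanishes outside $\bigcup_j\Omega_j$, and
$$t=r+\alpha^{-1}\big(\zeta+\langle y_j-y_k,v_j\rangle_Y\big)\qquad\text{on }\Omega_j .$$
For large $n$, it follows that $|t-r|\le\delta$ on all $\Omega_j$. Hence $|t-x|<r$ on $\Omega_j$ for $j<k$. By (14), the same holds for $j>k$. On $\Omega_k$, we have $r<t-x<3r$. Thus the trial step at $x$ is the characteristic function of $\Omega_k$. It is accepted, since $3m_k^2\le(1-\sigma)m_k/\gamma_{0,0}$ for large $n$.

The algorithm therefore performs at least $|\mathcal J|$ consecutive steps of norm at least $4^{-n}>\epsilon$. At these iterates, $\Omega^-$ is empty and $\Omega^+=\bigcup_j\Omega_j$, so $w$ provides the separation with $\kappa^2=3\cdot64N$. After the last of these steps, $|t-x|<r$ everywhere, and the algorithm stops. □

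### 3.5 Non-convex $f$

Let us return to Assumption 1. The sequence $(x_k)$ converges in $L^1(\Omega)$ to some $x^*$. By (7), it is bounded in $L^\infty(\Omega)$, so it converges in $X$. In addition, $t_k\to t^*:=-\nabla f(x^*)/\alpha$ in $L^\infty(\Omega)$.

**Theorem 5** *Let Assumptions 1 and 4 be satisfied. Let $B$ be a bounded symmetric bilinear form on $L^1(\Omega)$ such that*

$$\sup_{\|v\|_1\le1}\big|\langle\nabla f(x)-\nabla f(x'),v\rangle-B[x-x',v]\big|=o(\|x-x'\|_1)\qquad\text{as }x,x'\to x^*\text{ in }X . \tag{15}$$

*Suppose that for every $\gamma\in\Gamma$ there are $c,\delta>0$ with*

$$B[v,v]\ge c\|v\|_1^2\qquad\text{whenever }\{\pm v>0\}\subset\Omega^\pm(t^*,\gamma,\delta). \tag{16}$$

*Then Algorithm 1 stops after finitely many iterations.*

*Proof* Suppose $K=\infty$. By Lemma 3, $\gamma_k$ is eventually equal to some $\gamma\in\Gamma$. Choose $\delta'>0$ with $2\delta'\le\delta$ and $4\delta'<\operatorname{dist}(2r(\gamma),\mathbb Z)$. By (8), the set $I:=\{k:k\ge l\}$ is a $\delta'$-phase for all large $l$. The sets $\Omega^\pm(t_l,\gamma,\delta')$ are then disjoint and contained in $\Omega^\pm(t^*,\gamma,\delta)$.

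By Lemma 2 and (16), the form $B/\|B\|$ satisfies the first hypothesis of Lemma 4 with $\kappa^2=\|B\|/c$. By (9) and (15), it satisfies the second one if $l$ is large. Hence $I$ is finite, a contradiction. □

*Remark 4* Condition (16) holds if $\nabla f(x^*)\in C_0(\Omega)$ and $B[v,v]\ge\|Sv\|_Y^2$ for an operator $S$ satisfying Assumption 3. To see this, approximate $\psi_\gamma(t^*)$ as in the proof of Lemma 5.

*Remark 5* Without (16), the theorem is false. Let $\Omega=(0,1)$, use (4a), and set $r:=r(\gamma_{0,0})$. For small $c>0$, consider the concave function
$$f(x):=-\alpha\int_0^1\big(r+c(\tfrac14-\omega)\big)x\,d\omega-\frac{\alpha c}4\Big(\int_0^1x\,d\omega\Big)^2 .$$
It depends on two integrals of $x$. Cutting it off smoothly for large values of these integrals and adding a constant makes it satisfy Assumption 1. All trial steps are accepted. Starting from $x_0=0$, the iterate $x_k$ is the characteristic function of $(0,\frac12-2^{-k-1})$, so $K=\infty$.

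## 4 $L^p$-cost, $p\in[0,1)$

Now let $h(u)=|u|^p$. The values of the control on its support vary continuously, so finite termination cannot be expected. We show that the same threshold mechanism gives linear convergence.

**Theorem 6** *Let Assumptions 2 and 3 be satisfied, and let $x_0\in L^\infty(\Omega)$. Let $x_{k+1}$ solve (3) for all $k$, with a constant step-size $\gamma$ satisfying*

$$\gamma L_f<1,\qquad(2-p)\alpha\gamma>p . \tag{17}$$

*Then there are a $\gamma$-stationary point $x^*$, $C>0$, and $\bar\theta\in(0,1)$ such that*
$$\|x_k-x^*\|_2+\big|\{\operatorname{sign}x_k\ne\operatorname{sign}x^*\}\big|\le C\bar\theta^k\qquad\text{for all }k .$$

Algorithm 1 with rule (4a) has constant step-sizes if $\gamma_{0,0}L_f\le1-\sigma$. For $p=0$, the second condition in (17) is void. For $p>0$, a restriction of this type is also used in [11] to obtain strong convergence. The constants $C$ and $\bar\theta$ may depend on the sequence.

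Let us prepare the proof. We set
$$L:=\gamma^{-1},\quad H:=S^*S,\quad G(u):=|u|^p+\frac\alpha2u^2,\quad z_k:=-\nabla f(x_k),\quad\xi_k:=Lx_k+z_k,$$
as well as
$$u_0:=\Big(\frac{2(1-p)}{L+\alpha}\Big)^{\frac1{2-p}},\qquad z_{\rm off}:=G'(u_0)>0,\qquad z_{\rm on}:=z_{\rm off}+Lu_0 .$$
The pointwise solution of (3) is known, see [7, Sections 3.1 and 3.2]. At each point, either

$$x_{k+1}=0\ \text{ and }\ |\xi_k|\le z_{\rm on},\qquad\text{or}\qquad|x_{k+1}|\ge u_0\ \text{ and }\ Lx_{k+1}+G'(x_{k+1})=\xi_k . \tag{18}$$

For $|u|\ge u_0$, we have $G''(u)\ge\beta:=\alpha-\frac p2(L+\alpha)$, and $\beta>0$ by (17). We put $\theta:=L/(L+\beta)<1$.

Let $P_1$ be the inverse of $u\mapsto Lu+G'(u)$, $u\ge u_0$, extended by the constant $u_0$ to the left of $z_{\rm on}$. Let $P_{-1}(\xi):=-P_1(-\xi)$ and $P_0:=0$. These functions are non-decreasing and Lipschitz continuous with constant $1/(L+\beta)$. With $\chi_k:=\operatorname{sign}x_k$, we have $x_{k+1}=P_{\chi_{k+1}}(\xi_k)$.

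Discarding the first iterate, we may assume $|x_k|\in\{0\}\cup[u_0,\infty)$ for all $k$. We say that $\omega$ *switches* at time $k$ if $\chi_{k+1}(\omega)\ne\chi_k(\omega)$. In this section, $a_k$ denotes the measure of the set of these points. Fix $\lambda\in(\theta,1)$, and define
$$c_0:=1,\qquad c_k:=\lambda c_{k-1}+a_k .$$
Below, $C$ denotes constants independent of $k$ and $\omega$.

**Lemma 6** *Under the assumptions of Theorem 6, $(c_k)$ is summable, $(x_k)$ is bounded in $L^\infty(\Omega)$, and $\|s_k\|_1\le Cc_k$. Moreover, for each $l\ge1$ there is $C_l$ such that $|s_k(\omega)|\le C_lc_k$ whenever $k\ge l$ and $\omega$ does not switch at the times $l,\dots,k$.*

*Proof* We have $\phi(x_{k+1})\le\phi(x_k)-\frac12(L-L_f)\|s_k\|_2^2$ and $u_0^2a_k\le\|s_k\|_2^2$. Hence $(a_k)$ and $(c_k)$ are summable, and $(z_k)$ is bounded in $L^\infty(\Omega)$. The estimate $|x_{k+1}|\le\theta|x_k|+C$ shows that $(x_k)$ is bounded in $L^\infty(\Omega)$.

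Since $\xi_k-\xi_{k-1}=(L-H)s_{k-1}$, we can write

$$s_k=D_k(L-H)s_{k-1}+J_k,\qquad J_k:=P_{\chi_{k+1}}(\xi_{k-1})-P_{\chi_k}(\xi_{k-1}). \tag{19}$$

Here, $D_k$ is a measurable difference quotient with $0\le D_k\le1/(L+\beta)$. The function $J_k$ is uniformly bounded and vanishes at points that do not switch at time $k$.

We split $s_k=s_k'+s_k''$, where $s_0':=s_0$, $s_0'':=0$, and
$$s_k':=LD_ks_{k-1}'+J_k,\qquad s_k'':=D_k(L-H)s_{k-1}''-D_kHs_{k-1}' .$$
The operator $L-H$ has norm at most $L$ on $X$, and $H$ is bounded from $L^1(\Omega)$ to $L^\infty(\Omega)$. Therefore,
$$\|s_k'\|_1\le\theta\|s_{k-1}'\|_1+Ca_k,\qquad\|s_k''\|_2\le\theta\|s_{k-1}''\|_2+C\|s_{k-1}'\|_1 .$$
Since $\theta<\lambda$, induction gives first $\|s_k'\|_1\le Cc_k$, and then $\|s_k''\|_2\le Cc_k$.

If $\omega$ does not switch at time $k$, then (19) yields $|s_k(\omega)|\le\theta|s_{k-1}(\omega)|+Cc_{k-1}$. The last claim follows by another induction. □

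*Proof (of Theorem 6)* By Lemma 6, $x_k\to x^*$ in $L^1(\Omega)$ and almost everywhere, and $z_k\to z^*:=-\nabla f(x^*)$ uniformly. The scalar proximal map has closed graph, so $x^*$ is $\gamma$-stationary. At almost every point, $\chi_k$ is eventually equal to $\operatorname{sign}x^*$.

*Step 1: Eventually, every point switches at most once.* From (18) we obtain the following implications, together with their counterparts for reversed signs:

$$\begin{aligned}x_k\le0<x_{k+1}&\ \Rightarrow\ z_k\ge z_{\rm on},&\qquad x_k=x_{k+1}=0&\ \Rightarrow\ z_k\le z_{\rm on},\\ x_{k+1}\le0<x_k&\ \Rightarrow\ z_k\le z_{\rm off},&\qquad x_{k+1}>0&\ \Rightarrow\ z_k\ge z_{\rm off}+Ls_k .\end{aligned} \tag{20}$$

Let $0<4\eta<\min(z_{\rm off},Lu_0)$, and let $\|z_k-z^*\|_\infty\le\eta$ for $k\ge k_0$.

At a point with $z^*<z_{\rm off}-2\eta$, the inequality $x_{k+1}>0$ with $k\ge k_0$ implies $x_k\ge x_{k+1}+\eta/L$. Since the iterates are uniformly bounded, there is $k_1>k_0$ such that $x_k\le0$ at all these points for $k\ge k_1-1$. Symmetrically, $x_k\ge0$ for $k\ge k_1-1$ where $z^*>-z_{\rm off}+2\eta$. In particular, where $z^*>z_{\rm on}+2\eta$, we get $\xi_{k-1}>z_{\rm on}$ and $x_k>0$ for $k\ge k_1$. Thus, for $k\ge k_1$,
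$$\pm x_k>0\ \Rightarrow\ \pm z^*\ge z_{\rm off}-2\eta,\qquad\quad x_k=0\ \Rightarrow\ |z^*|\le z_{\rm on}+2\eta .$$

Together with (20), this leaves four types of switches at times $k\ge k_1$. The sign can change from $0$ to $\pm1$ only where $|z^*\mp z_{\rm on}|\le2\eta$. It can change from $\pm1$ to $0$ only where $|z^*\mp z_{\rm off}|\le2\eta$. These four ranges of $z^*$ are disjoint and do not contain zero. Hence every point switches at most once at times $k\ge k_1$.

For $k\ge k_1$, we set
$$E_k:=\{\chi_k\ne\operatorname{sign}x^*\},\qquad\ell_k:=|E_k|=\sum_{j\ge k}a_j,\qquad v_k:=x^*-x_k,\qquad\Delta_k:=\|Sv_k\|_Y .$$
On $E_{k_1}$, let $\varsigma\in\{-1,1\}$ be the direction of the switch. Then $u_0\le\varsigma v_k\le C$ on $E_k$. There is a continuous function $\psi$ with $\psi(0)=0$ and $\psi(z^*)=2\varsigma$ on $E_{k_1}$. Since $\psi(z^*)\in C_0(\Omega)$, Assumption 3 provides $w\in Y$ with

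$$\varsigma\,S^*w\ge1\qquad\text{on }E_{k_1}. \tag{21}$$

*Step 2: A substitute for (9).* Let $\omega$ switch at time $j>k\ge k_1$. By (20) and Lemma 6,

$$\varsigma(\omega)(z_k-z_j)(\omega)\le L|s_k(\omega)|\le Cc_k . \tag{22}$$

Let $\varepsilon\in(0,1)$. Since $S^*$ is compact, we can partition $E_{k_1}$ into finitely many measurable pieces on which $\varsigma$ is constant and the oscillation of $S^*y$ is at most $\varepsilon\|y\|_Y$ for all $y\in Y$. There is $k_2\ge k_1$ such that every piece that meets $E_{k_2}$ in positive measure contains switching sets of positive measure for infinitely many times $j$.

Let $k\ge k_2$. For these times $j>k$, inequality (22) and $z_k-z_j=H(x_j-x_k)$ imply
$$\varsigma(z_k-z_j)\le Cc_k+\varepsilon\|S(x_j-x_k)\|_Y$$
on the whole piece. Letting $j\to\infty$, we arrive at

$$\varsigma\,Hv_k\le Cc_k+\varepsilon\Delta_k\qquad\text{on }E_k . \tag{23}$$

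Here and below, $C$ does not depend on $\varepsilon$.

*Step 3: Past switches control future switches.* At points outside $E_k$ with $x^*\ne0$, we have $G'(x^*)=z^*$ and $G'(x_{k+1})=z_k-Ls_k$, and $x^*$ and $x_{k+1}$ have the same sign. By the mean-value theorem,
$$v_k=-\varrho\,Hv_k+(1+\varrho L)s_k\qquad\text{with }0\le\varrho\le1/\beta .$$
At the other points outside $E_k$, this holds with $\varrho=0$. Since $\|Hv_k\|_\infty\le\|S\|\Delta_k$, Lemma 6 gives
$$\int_{\Omega\setminus E_k}|v_k|\,d\omega\le C(\Delta_k+c_k),\qquad\int_{\Omega\setminus E_k}(Hv_k)\,v_k\,d\omega\le C\Delta_kc_k .$$
The first estimate and (21) yield

$$u_0\ell_k\le\int_{E_k}(S^*w)\,v_k\,d\omega\le\langle w,Sv_k\rangle_Y+C(\Delta_k+c_k)\le C(\Delta_k+c_k). \tag{24}$$

The second estimate, (23), and (24) yield
$$\Delta_k^2=\langle Hv_k,v_k\rangle\le C\Delta_kc_k+C\ell_k(c_k+\varepsilon\Delta_k)\le C(\Delta_k+c_k)(c_k+\varepsilon\Delta_k).$$
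We fix $\varepsilon$ with $C\varepsilon\le\frac12$. Then $\Delta_k\le Cc_k$, and (24) gives a constant $C_*$ with $\ell_k\le C_*c_k$ for all $k\ge k_2$.

*Step 4: Conclusion.* Set $V_k:=c_k+\ell_{k+1}$. For $k\ge k_2$,
$$V_{k+1}=V_k-(1-\lambda)c_k\le\Big(1-\frac{1-\lambda}{1+C_*}\Big)V_k .$$
Hence $c_k$ and $\ell_k$ decay geometrically. The claim follows from $\|v_k\|_2^2\le C\|v_k\|_1\le C\sum_{j\ge k}c_j$. □

## 5 Application to the Poisson equation and its discretization

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. Let $Y:=L^2(\Omega)$, and let $S$ be the solution operator in (2). It is self-adjoint on $L^2(\Omega)$. It maps this space continuously into a space of Hölder continuous functions that vanish on $\partial\Omega$ [4, Theorem 8.29]. By duality, $S\in\mathcal L(L^1(\Omega),Y)$, and $S^*$ is compact from $Y$ to $C_0(\Omega)$. Its range contains $C_c^\infty(\Omega)$. Hence Assumptions 2 and 3 hold, and Theorems 2, 3, and 6 apply for every $y_d\in L^2(\Omega)$.

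Now let $\Omega$ be a convex polygon or polyhedron, and consider a quasi-uniform family of triangulations with $M$ cells. As in [7], controls are piecewise constant, while states are continuous and piecewise linear. The subproblems (3) are solved cell by cell.

**Corollary 1** *Let $h=I_{\mathbb Z}$ and $R>0$. There are $C,N,\bar K,M_0>0$ such that the following holds for the discretized problem whenever $M\ge M_0$, $\|y_d\|_2\le R$, and $\|x_0\|_\infty\le R$.*

1. *Under Assumption 4, Algorithm 1 reaches a fixed point after at most $C(\log M)^N$ iterations.*
2. *With step-sizes as in Theorem 3, it reaches a fixed point after at most $\bar K$ iterations.*

*Proof* Let $S_M$ be the Galerkin solution operator, and let $\Pi_M$ be the $L^2$-projection onto piecewise constant functions. The discrete iterates are iterates of Algorithm 1 for $\tilde S:=S_M\Pi_M$, whose adjoint is $\Pi_MS_M$.

The mesh size is of order $M^{-1/d}$. The standard $L^2$-error estimate, together with interpolation and inverse estimates, gives $\|(S_M-S)z\|_\infty\le CM^{1/2-2/d}\|z\|_2$. By the Hölder estimate above, $\|(\Pi_M-\mathrm{id})Sz\|_\infty\to0$ uniformly for $\|z\|_2\le1$. Since $\Pi_M$ does not increase the maximum norm, it follows that $\|\tilde S-S\|\to0$ as $M\to\infty$.

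The second claim now follows from Theorem 3. Every non-zero discrete step satisfies $\|s_k\|_2^2\ge c/M$ with a uniform $c>0$. Hence the first claim follows from Theorem 2 with $\epsilon^2=c/(2M)$. □
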